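\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\MMSE}{\operatorname{MMSE}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\cE}{\mathcal E}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The Computational All-or-Nothing Phenomenon\\ in Sparse Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse tensor PCA, the error of the Bayes estimator drops from its trivial value to zero at a single signal-to-noise ratio. Niles-Weed and Zadik, who proved this, asked whether computationally restricted estimators behave in the same way. We show that they do, and we find the critical signal-to-noise ratio, including its leading constant, as a function of the computational budget. For a $k$-sparse signal in dimension $p$ and a tensor of order $d$, the minimum mean squared error of degree-$D$ polynomials jumps from $1$ to $0$ at an explicit point, for all $\log p\ll D\le p^{\delta}$. This holds for $k=p^{\alpha}$ with $1/(2+de^{d-1})<\alpha<1/2$, for signed signals with $1/2<\alpha<1$, and for ordinary tensor PCA. Earlier results in these regimes lose constant or logarithmic factors. The critical point is the one suggested by the moments of the overlap, and we prove that this prediction is false for sufficiently sparse signals. We also study a hierarchy of estimators that run in time $O(p^m)$. Every level has an explicit all-or-nothing threshold for every $0<\alpha<1/2$, and the rescaled thresholds converge to the Ingster--Donoho--Jin detection boundary.
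\end{abstract}

\section{Introduction}

Several sparse estimation problems have no regime of partial recovery. Up to a critical signal-to-noise ratio (SNR) no estimator improves on the zero vector, and just beyond it the signal can be recovered almost exactly. This \emph{all-or-nothing phenomenon} was proved for sparse regression in \cite{RXZ} and for sparse matrix PCA, in a range of sparsities, in \cite{BMR}. Niles-Weed and Zadik \cite{NZ} proved it for the sparse tensor PCA model
\begin{equation}\label{model}
\mathbf Y=\sqrt\lambda\,\mathbf x^{\otimes d}+\mathbf Z\,,
\end{equation}
where $\mathbf x\in\mathbb R^p$ is a random $k$-sparse unit vector and $\mathbf Z$ has i.i.d.\ standard Gaussian entries. For every $k=o(p)$, the critical SNR is $2k\log(p/k)$.

Known efficient algorithms need far more signal: roughly $\lambda\approx\min\{k^d,p^{d/2}\}$. The paper \cite{NZ} therefore ends by asking for the optimal thresholds of families of efficient estimators, and whether these families also pass directly from nothing to everything.

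Much has since been learned about the order of magnitude of these thresholds. In particular, when $k\ll\sqrt p$, and also for signed signals when $d\ge3$, there is no single threshold for polynomial time. One can always lower the required SNR by spending more time \cite{DKWB,CO,WEM}. The question has to be asked separately for each computational budget. At a fixed budget, however, the known upper and lower bounds differ by constant or logarithmic factors, and such bounds cannot tell a jump from a gradual decline.

\subsection{Contribution}

We close this gap for two families of estimators.
\begin{itemize}
\item For polynomials of degree $D$, the standard benchmark for efficient estimation \cite{SW}, we prove the all-or-nothing phenomenon at
\[
\lambda_D=e^{d-1}D\left(\frac{k\log(pD/k^2)}{dD}\right)^{d}\quad(k\ll\sqrt p),
\qquad
\lambda_D=\frac De\left(\frac{ep}{dD}\right)^{d/2}\quad(k\gg\sqrt p).
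\]
The degree ranges from just above $\log p$ to a small power of $p$. The second formula concerns signed signals and includes ordinary tensor PCA. The first holds for $k=p^\alpha$ with $\alpha>1/(2+de^{d-1})$. This bound is about $0.135$, $0.041$ and $0.012$ for $d=2,3,4$.
\item We show that a restriction on $\alpha$ is necessary. The first formula has the right order for every $0<\alpha<1/2$, but its constant is wrong when $\alpha<1/(2+2de^{d-1})$.
\item For sums of arbitrary functions of $m\times\dots\times m$ subtensors, we prove the all-or-nothing phenomenon for every fixed $m$ and every $0<\alpha<1/2$. The threshold is explicit and is attained in time $O(p^m)$.
\end{itemize}
In each all-or-nothing statement, both halves concern the same class of estimators and the same loss. No rounding or boosting is applied to the estimators we construct. The lower bounds are unconditional, but they apply only to these classes. Low-degree bounds do not in general imply hardness for all algorithms \cite{Mao}.

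\subsection{Comparison with previous work}

\paragraph{\cite{SW}, \cite{SoW} and \cite{FS}}
Schramm and Wein introduced a cumulant bound on the low-degree error and used it to locate thresholds at the level of exponents. Sohn and Wein, for matrices, and Fu and Sohn, for tensors, obtained sharp thresholds for supports larger than $\sqrt p$, in regimes where the threshold does not depend on the degree. Our formulas cover the regimes where it does. The one exception is $d=2$ and $k\gg\sqrt p$, where $\lambda_D=p/2$ is the usual spectral threshold. Our lower bounds use an idea of \cite{SoW}: the estimator is tested against functions of the noise that are supported away from the signal.

\paragraph{\cite{TWZ}}
Tsirkas, Wang and Zadik relate the low-degree error to the quantiles of the overlap for a broad class of priors, up to polylogarithmic factors. We treat a single model and determine the constant. Theorem~\ref{thm:verysparse} shows that the overlap prediction can fail at this precision.

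\paragraph{\cite{DKWB}, \cite{CO} and \cite{WEM}}
These papers trade time against SNR, by searching over small supports or by spectral methods. Logarithmic losses were later removed in several settings \cite{Nov,Li,SH}. Our estimator for $k\ll\sqrt p$ sums over small supports instead of searching over them. For $k\gg\sqrt p$ we sum over hypergraphs in which almost all vertices have degree two, following \cite{HS,KMW,Li}. The new point in both cases is that the variance is negligible all the way down to the lower bound.

\section{Main Results}

\subsection{General framework}

Fix $d\ge2$, let $p\to\infty$, and let $k=p^{\alpha+o(1)}$. We use the two priors of \cite{NZ}. In both, the support of $\mathbf x$ is a uniformly random set of size $k$. The nonzero entries equal $1/\sqrt k$ under the \emph{Bernoulli} prior, and they carry independent uniform signs under the \emph{Bernoulli--Rademacher} prior. The degree-$D$ minimum mean squared error is
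\[
\MMSE^{\le D}(\lambda)=\inf_{f}\ \E\|\mathbf x^{\otimes d}-f(\mathbf Y)\|^2\,,
\]
where each entry of $f$ is a polynomial of degree at most $D$. We say that an error function $\MMSE(\cdot)$ satisfies the \emph{all-or-nothing phenomenon at $\lambda_*$} if, for each fixed $\beta>0$,
\[
\lim_{p\to\infty}\MMSE(\beta\lambda_*)=\begin{cases}1&\text{if }\beta<1,\\0&\text{if }\beta>1.\end{cases}
\]

\subsection{Main results: all-or-nothing at each degree}

\begin{theorem}\label{thm:main}
In each of the following cases there is $\delta=\delta(d,\alpha)>0$ such that, if $D/\log p\to\infty$ and $D\le p^\delta$, then $\MMSE^{\le D}$ satisfies the all-or-nothing phenomenon at $\lambda_D$.
\begin{enumerate}
\item[(a)] The prior is Bernoulli or Bernoulli--Rademacher, $\frac1{2+de^{d-1}}<\alpha<\frac12$, and
\begin{equation}\label{lamsparse}
\lambda_D=e^{d-1}D\left(\frac{k\log(pD/k^2)}{dD}\right)^{d}.
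\end{equation}
\item[(b)] The prior is Bernoulli--Rademacher, either $\frac12<\alpha<1$ or else $k=p$ and $d\ge3$, and
\begin{equation}\label{lamdense}
\lambda_D=\frac De\left(\frac{ep}{dD}\right)^{d/2}.
\end{equation}
\end{enumerate}
\end{theorem}

The two formulas have a common informal explanation, which the proofs do not use. The second moment of the likelihood ratio is $\sum_\ell\lambda^\ell\,\E\langle\mathbf x,\mathbf x'\rangle^{d\ell}/\ell!$, where $\mathbf x'$ is an independent copy of $\mathbf x$. For even $D$, the term $\ell=D$ crosses $1$ at about $\lambda_D$. Divergence of this term is usually read as a heuristic sign that detection is easy \cite{KWB}. In Theorem~\ref{thm:main} it marks the exact point at which almost perfect estimation becomes possible. For very sparse signals it does not.

\begin{theorem}\label{thm:verysparse}
Consider either prior with $0<\alpha<1/2$. Let $D/\log p\to\infty$ and $D=p^{o(1)}$, and define $\lambda_D$ by \eqref{lamsparse}. Then $\MMSE^{\le D}(\beta\lambda_D)$ tends to $1$ for $\beta<1$, and tends to $0$ for $\beta$ larger than a constant $C(d,\alpha)$. If $\alpha<\frac1{2+2de^{d-1}}$, then it tends to $1$ for some $\beta>1$.
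\end{theorem}

\subsection{Main results: all-or-nothing in polynomial time}

Fix an integer $m\ge d$. An estimator is \emph{$m$-local} if its entry $(i_1,\dots,i_d)$ has the form $\sum_Tf_T(\mathbf Y_T)$. Here $T$ ranges over the $m$-subsets of $[p]$ that contain $i_1,\dots,i_d$, the subtensor $\mathbf Y_T$ is indexed by $T^d$, and the $f_T$ are arbitrary bounded measurable functions, which may depend on the entry. Let $\MMSE^{\rm loc}_m(\lambda)$ be the infimum of the mean squared error over this class. Define
\begin{align}
\psi(n,y)&=2y-\big(\sqrt y-\sqrt{\alpha n}\big)_+^2-(1-2\alpha)n\,,\label{psi}\\
\Xi_j(s)&=\psi\big(j-d,\ s(j^d-d^d)\big)+sd^d-(1-\alpha)d\,.\label{Xi}
\end{align}
For $\alpha<1/2$, the function $\Xi_m$ is negative at $0$ and increases strictly to infinity. Let $s_m$ be its zero.

\begin{theorem}\label{thm:local}
For either prior, every $0<\alpha<1/2$ and every fixed $m\ge d$, the error $\MMSE^{\rm loc}_m$ satisfies the all-or-nothing phenomenon at $2s_mk^d\log p$. Above this threshold, vanishing error is achieved by an explicit estimator that uses $O(p^m)$ arithmetic operations.
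\end{theorem}

The sequence $s_m$ is strictly decreasing (Lemma~\ref{lem:psi}). Since $\psi$ is homogeneous of degree one, $m^{d-1}s_m$ converges to the zero of $\psi(1,\cdot)$:
\[
\lim_{m\to\infty}m^{d-1}s_m=\begin{cases}(1-\sqrt\alpha)^2&\text{if }\alpha\le1/4,\\ 1/2-\alpha&\text{if }\alpha\ge1/4.\end{cases}
\]
This is the boundary for detecting $p^\alpha$ shifted means among $p$ Gaussians \cite{Ing,DJ}. It appears because about $k^m$ of the $p^m$ subtensors lie inside the support.

\subsection{Notation and reduction to one entry}

Let $\xi=\sqrt k\,\mathbf x$, let $S$ be its support, and put
\[
\rho=k/p,\qquad\theta=\lambda/k^d,\qquad R=\{1,\dots,d\},\qquad\varphi=\xi_1\cdots\xi_d\,.
\]
Then $\mathbf Y=\mathbf U+\mathbf Z$ with $\mathbf U=\sqrt\theta\,\xi^{\otimes d}$, and $\E\varphi^2=(1+o(1))\rho^d$. We call the elements of $[p]$ \emph{vertices} and those of $R$ \emph{roots}. Entries with a repeated index carry an $O(1/k)$ fraction of $\|\mathbf x^{\otimes d}\|^2$, and all other entries are equivalent by symmetry. Hence, for each of our classes,
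\[
\MMSE=1-\Corr+o(1),\qquad\Corr=\sup_f\frac{(\E\varphi f(\mathbf Y))^2}{\E\varphi^2\;\E f(\mathbf Y)^2}\,,
\]
where $f$ ranges over the scalar estimators allowed for the entry $(1,\dots,d)$.

A \emph{graph} $G$ is a multiset of entries $e\in[p]^d$, with multiplicities $G_e$ and size $|G|$. The degree of a vertex is the number of positions that it occupies in these entries. We write $V(G)$ for the vertices of positive degree, $V^+(G)=V(G)\cup R$, $v(G)=|V^+(G)|$, and $G!=\prod_eG_e!$. Each graph of size $\ell$ arises from exactly $\ell!/G!$ words in $[p]^{d\ell}$. The functions $h_G=\prod_e\mathrm{He}_{G_e}/\sqrt{G!}$ are the orthonormal Hermite polynomials, and $(k)_v$ is the falling factorial. The letter $C$ denotes constants that depend only on $d,\alpha,\beta$, and on $m$ in Theorem~\ref{thm:local}. In particular they do not depend on $\delta$ or on the small parameter $\eta$ used below.

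Two elementary computations explain the values of $\lambda_D$. First, let
\[
\cE_D(x)=\inf_{0<\tau\le1}\tau^{-D}e^{\tau x}\ \ge\ \sum_{\ell\le D}\frac{x^\ell}{\ell!}\,,\qquad \cE_\infty(x)=e^x .
\]
Thus $\cE_D(x)=e^x$ for $x\le D$ and $\cE_D(x)=(ex/D)^D$ for $x\ge D$. Put $a=\log(pD/k^2)$. If $\lambda=\beta\lambda_D$ with $\lambda_D$ as in \eqref{lamsparse}, then
\begin{equation}\label{gfun}
\log\cE_D(\theta n^d)=\beta^{1/d}an\; g\Big(\frac{\beta^{1/d}an}{dD}\Big),\qquad
g(y)=\begin{cases}(ey)^{d-1}/d&y\le e^{1/d-1},\\(1+\log y)/y&y\ge e^{1/d-1}.\end{cases}
\end{equation}
We have $g\le1$, with equality only at $y=1$, and $g$ vanishes at $0$ and at $\infty$.

Second, let $M(q)=(q/e)^{q/2}$, with $M(0)=1$. Stirling's formula gives $M(q')\le(q'-1)!!\le3M(q)$ for even $q'\le q$. If $\lambda=\beta\lambda_D$ with $\lambda_D$ as in \eqref{lamdense}, then
\begin{equation}\label{wfun}
w_\ell:=\frac{(\lambda p^{-d/2})^\ell M(d\ell)}{\ell!}=\beta^\ell\Big(\frac\ell D\Big)^{(d/2-1)\ell}\frac{(\ell/e)^\ell}{\ell!}\,.
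\end{equation}
In particular $w_\ell\le\beta^\ell$ for $\ell\le D$, and $w_D\ge\beta^D/(3\sqrt D)$.

\section{Proof of Theorem \ref{thm:main}: nothing below the threshold}\label{sec:nothing}

Under the Bernoulli prior, call every graph \emph{admissible}. Under the Bernoulli--Rademacher prior, call a graph admissible if the roots have odd degree and all other vertices have even degree.

\begin{proposition}\label{prop:cert}
If $0<\alpha<1$ and $\delta$ is small, then for $D\le p^\delta$ and large $p$,
\begin{equation}\label{cert}
\Corr\le2\rho^{-d}\sum_{G\text{ admissible},\ |G|\le D}\rho^{2v(G)}\,\frac{\theta^{|G|}}{G!}\,.
\end{equation}
\end{proposition}

\begin{proof}
We construct a random variable $W$ with $\E Wf(\mathbf Y)=\E\varphi f(\mathbf Y)$ for all $f$ of degree at most $D$. Cauchy--Schwarz then gives $\Corr\le\E W^2/\E\varphi^2$.

Write a graph as $K=K_0+K_1+\dots+K_c$, where $K_0$ is the possibly empty union of the components that meet $R$, and $K_1,\dots,K_c$ are the other components. Put $v_0=v(K_0)$ and $v_i=|V(K_i)|$, and let $\omega(K)=\omega(v_0,\dots,v_c)$ be as in Lemma~\ref{lem:falling}. Let $A_G$ be the event $S\cap V^+(G)=\emptyset$, and set
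\[
W=\sum_{G\text{ admissible},\ |G|\le D}\frac{\omega(G)}{(p)_{v(G)}}\,\frac{\theta^{|G|/2}}{\sqrt{G!}}\;h_G(\mathbf Z)\,\frac{\one_{A_G}}{\PP(A_G)}\,.
\]
Fix $K$ with $|K|\le D$. On $A_G$, all entries that meet $V^+(G)$ are pure noise. So $\E[h_G(\mathbf Z)h_K(\mathbf Y)\mid A_G]$ vanishes unless $G=K_0+\sum_{i\in B}K_i$ for some $B\subseteq[c]$. Under the signed prior the remaining components must also have even degrees, so $K$ must be admissible. Given $A_G$, the remaining components lie in $S$ with probability $(k)_{v(K)-v(G)}/(p-v(G))_{v(K)-v(G)}$. For admissible $K$, Lemma~\ref{lem:falling} therefore gives
\[
\E Wh_K(\mathbf Y)=\frac{\theta^{|K|/2}}{\sqrt{K!}}\sum_{B\subseteq[c]}\frac{\omega(v_0,(v_i)_{i\in B})\,(k)_{\sum_{i\in[c]\setminus B}v_i}}{(p)_{v(K)}}
=\frac{\theta^{|K|/2}}{\sqrt{K!}}\,\frac{(k)_{v(K)}}{(p)_{v(K)}}=\E\varphi h_K(\mathbf Y).
\]
For other $K$, both sides are zero. The terms of $W$ are orthogonal given $\xi$. Moreover $|\omega(G)|\le k^{v(G)}$, and uniformly in $G$ we have $\PP(A_G)\to1$ and $(p)_{v(G)}/p^{v(G)}\to1$. This proves \eqref{cert}.
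\end{proof}

Let $\lambda=\beta\lambda_D$ with $\beta<1$.

\paragraph{Case (a).} This argument works for all $0<\alpha<1/2$. Grouping graphs by their $j$ non-root vertices gives
\[
\Corr\le2\rho^d\sum_{j\ge0}\frac{(k^2/p)^j}{j!}\,\cE_D\big(\theta(j+d)^d\big).
\]
Fix a small $\eta>0$, and note that $a\asymp\log p$ and $D/a\to\infty$. For $j\le\eta D/a$, equation \eqref{gfun} bounds the last factor by $p^{C\eta(j+d)}$. These terms contribute $O(\rho^dp^{C\eta})=o(1)$. For $j>\eta D/a$ we have $(k^2/p)^j/j!\le(ek^2/(pj))^j\le e^{-(1-o(1))aj}$. By \eqref{gfun}, the $j$th term is then at most $e^{-(1-\beta^{1/d}-o(1))aj}$. Hence $\Corr\to0$.

\paragraph{Case (b), $\alpha<1$.} We write the sum in \eqref{cert} over words. Every admissible word of length $d\ell$ can be built by placing one copy of each root, matching the other positions in pairs, and giving each pair a vertex. Assign the vertices one pair at a time. A new non-root vertex has total weight at most $p\rho^2$. There are at most $dD+d$ ways to use a root or an earlier vertex, and we call such a pair a \emph{repeat}. The words of length $d\ell$ thus have total weight at most
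\[
\rho^{2d}(d\ell)^d\cdot3M(d\ell)\,\big(p\rho^2+dD+d\big)^{(d\ell-d)/2}\le C\rho^{2d}\ell^dM(d\ell)\,(p\rho^2)^{(d\ell-d)/2},
\]
because $p\rho^2\ge D^{20}$ and $p\rho^2\to\infty$ when $\delta$ is small. By \eqref{wfun},
\[
\Corr\le Cp^{-d/2}\sum_{\ell\le D}\ell^dw_\ell=O(p^{-d/2}).
\]

\paragraph{Case (b), $k=p$.} Here we replace Proposition~\ref{prop:cert} by \cite[Theorem~2.2]{SW}. It states that $\Corr\le\sum_{|G|\le D}\theta^{|G|}\kappa_G^2/G!$, where $\kappa_G$ is the joint cumulant of $\varphi$ and the entries of $\xi^{\otimes d}$ listed in $G$. A joint cumulant of products is a sum, over certain partitions of the factors, of products of cumulants of the blocks \cite{LS}. The $\xi_i$ are independent signs, so each block must consist of an even number of copies of one vertex. In particular $\kappa_G=0$ unless $G$ is admissible.

A vertex that occurs $n$ times among the factors contributes at most $n^{2n}$ to $|\kappa_G|$, and at most $1$ if $n=2$. Indeed, $n$ points have at most $n^n$ partitions, and the $b$th cumulant of a sign is at most $b^b$ in absolute value. Such a vertex accounts for $(n-2)/2$ repeats. Thus $\kappa_G^2$ is at most $(dD+1)^{16}$ to the power of the number of repeats. The previous count applies with $dD+d$ replaced by $(dD+d)^{17}$, and gives the same conclusion. \qed

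\section{Proof of Theorem \ref{thm:main}: all above the threshold}\label{sec:all}

We associate with a polynomial $F(y)=\sum_Gc_Gy^G$ the polynomial $\widetilde F=\sum_Gc_G\sqrt{G!}\,h_G$, which has the same degree. Let $\langle F,F'\rangle_*=\sum_Gc_Gc'_G\,G!$. The identity $\mathrm{He}_n(u+z)=\sum_j\binom nju^{n-j}\mathrm{He}_j(z)$ gives
\begin{equation}\label{fock}
\E[\widetilde F(\mathbf Y)\mid\xi]=F(\mathbf U),\qquad
\E[\widetilde F(\mathbf Y)\widetilde{F'}(\mathbf Y)\mid\xi]=\big\langle F(\mathbf U+\cdot),F'(\mathbf U+\cdot)\big\rangle_*\,.
\end{equation}
For $\lambda=\beta\lambda_D$ with $\beta>1$, we construct $F$ of degree at most $D$ and $c_0>0$ such that
\begin{equation}\label{goal}
F(\mathbf U)=c_0\varphi,\qquad \Delta:=\frac{\E\operatorname{Var}(\widetilde F(\mathbf Y)\mid\xi)}{c_0^2\rho^d}\to0\,.
\end{equation}
Then $\E(\widetilde F/c_0-\varphi)^2=o(\E\varphi^2)$, so $\Corr\to1$.

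\subsection{Case (a): summing over small supports}\label{sec:allsparse}

Let $\kappa=e^{1-d}/d$. The hypothesis on $\alpha$ says that $\alpha>\kappa(1-2\alpha)$. So for small $\delta$,
\begin{equation}\label{kappa}
\log(k/D)\ge\kappa a\,.
\end{equation}
Let $n=\lfloor dD/a\rfloor$, let $J$ be the least odd integer above $\log p$, and let $D_0$ be the largest even integer at most $D-dJ$. Put $D_1=D_0+dJ$ and $L=dD_0+d(d-1)J$. Then $L$ is even, $n\to\infty$, and
\[
D_0\sim D,\qquad L/n\sim a,\qquad\theta n^d\sim\beta e^{d-1}D,\qquad\theta n^{d-1}\asymp\log p\,.
\]

\paragraph{The estimator.} View a tensor $y$ as a multilinear form, and let $\mathbf e_r$ be the standard basis vectors. For an $n$-set $T$ disjoint from $R$, let $\sigma$ be a uniform sign vector supported on $T$, and put
\[
P_T(y)=\E_\sigma\Big[y(\sigma,\dots,\sigma)^{D_0}\prod_{r\in R}y(\mathbf e_r,\sigma,\dots,\sigma)^J\Big].
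\]
This is a sum of monomials, one for each word in $T^L$ in which every letter occurs an even number of times. Let $F_T$ be the sum over those words that use every letter of $T$, and let $F=\sum_TF_T$. Then $F(\mathbf U)=c_0\varphi$ with $c_0=\binom{k-d}n\theta^{D_1/2}\Pi$, where $\Pi$ is the number of words in $F_T$.

Let $\mu_n(q)$ be the $q$th absolute moment of a sum of $n$ independent signs. The absolute value of the sum equals $n-2b$ with probability at most $2^{1-n}\binom nb$. Hence
\begin{equation}\label{walk}
2^{1-n}n^q\le\mu_n(q)\le2^{1-n}n^q(1+e^{-2q/n})^n .
\end{equation}
We have $\mu_n(L)-n\mu_{n-1}(L)\le\Pi\le\mu_n(L)$ and $ne^{-a}\le k^2/p$. It follows that $\Pi\sim2^{1-n}n^L$.

\paragraph{The variance.} Fix $\xi$ and two sets $T,T'$. Suppose that $T\cap T'$ has $i$ vertices in $S$ and $u$ vertices outside $S$, and put $j=i+u$. The conditional covariance of $\widetilde F_T$ and $\widetilde F_{T'}$ is zero if $j=0$. It is also zero if a vertex of $T\setminus T'$ lies outside $S$. In that case every monomial of $F_T(\mathbf U+\cdot)$ involves this vertex, and no monomial of $F_{T'}(\mathbf U+\cdot)$ does. The same holds with $T$ and $T'$ exchanged. For given $(i,u)$, the number of remaining pairs is at most
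\[
\frac{k^ip^u}{i!\,u!}\Big(\frac{k^{n-j}}{(n-j)!}\Big)^2\le(1+o(1))\binom{k-d}n^2\frac{(n^2/k)^i\,(n^2p/k^2)^u}{i!\,u!}\,.
\]
For such a pair, we bound the covariance by \eqref{fock} with $F_T,F_{T'},\mathbf U$ replaced by $P_T,P_{T'},|\mathbf U|$. This is allowed because all coefficients are nonnegative. The $d+1$ linear forms in $P_T$ involve disjoint sets of entries, so we may apply the identity
\[
\big\langle(b+\langle w,\cdot\rangle)^q,(b'+\langle w',\cdot\rangle)^q\big\rangle_*=\sum_\ell\binom q\ell^2\ell!\,(bb')^{q-\ell}\langle w,w'\rangle^\ell
\]
to each of them. Call the summation index $\ell$ for the first form and $h_r$ for the form of root $r$. If $r\notin S$, only $h_r=J$ contributes. We use $|\langle\sigma,\sigma'\rangle|\le j$ and divide by $\theta^{D_1}\Pi^2$. The term indexed by $(\ell,h_1,\dots,h_d)$ is then at most $(1+o(1))B_\ell\,\pi^2\prod_rA_{h_r}$, where
\[
B_\ell=\binom{D_0}\ell^2\ell!\Big(\frac{j^d}{\theta n^{2d}}\Big)^\ell,\qquad
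A_h=\binom Jh^2h!\Big(\frac{j^{d-1}}{\theta n^{2d-2}}\Big)^h,\qquad
\pi=\frac{\mu_{n-u}(L')}{2^{1-n}n^{L'}}\,,
\]
and $L'=L-d\ell-(d-1)\sum_rh_r\ge d(D_0-\ell)$. Let $\pi_\ell$ be the largest value of $\pi$ over the $h_r$. Any $b$ given roots lie in $S$ with probability at most $\rho^b$. Averaging over $\xi$ gives
\begin{equation}\label{Delta}
\Delta\le2\sum_{1\le i+u\le n}\frac{(n^2/k)^i(n^2p/k^2)^u}{i!\,u!}\Big(\sum_hA_h+\frac{A_J}\rho\Big)^d\sum_\ell B_\ell\,\pi_\ell^2\,.
\end{equation}
We always have
\begin{equation}\label{picrude}
\pi_\ell\le2^n(1-u/n)^{d(D_0-\ell)}.
\end{equation}

\paragraph{Small intersections: $j\le\eta n$.} For $\ell\le D_0/2$, the bound \eqref{walk} lets us replace $2^n$ in \eqref{picrude} by $(1+o(1))2^u$. For larger $\ell$ we have $4^n\le2^\ell$. Also $(1-u/n)^{-2d}\le2$ if $\eta$ is small. So for all $\ell$,
\[
\pi_\ell^2\le2\cdot4^{u+\ell}e^{-2dD_0u/n}=2\cdot4^\ell e^{-2au}p^{o(u)}.
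\]
Next, $B_\ell\le(C\eta j\log p)^\ell/\ell!$ and $A_h\le(C\eta\log p)^h/h!$. Moreover $A_J\le(C\eta)^J\le1/p$. Finally, $(n^2p/k^2)e^{-2a}\le k^2/p$. The $(i,u)$ term of \eqref{Delta} is therefore at most $(n^2/k)^i(k^2/p)^up^{C\eta j}$. For small $\delta$ and $\eta$, these terms sum to $o(1)$.

\paragraph{Large intersections: $j>\eta n$.} The root factor in \eqref{Delta} is at most $p^C=e^{o(D)}$. We also have $n^j/(i!\,u!)\le e^{2n}$ and $n=o(D)$. By \eqref{kappa}, $(n/k)^i(np/k^2)^u\le e^{a(u-\kappa i)}$. Put $x=i/n$, $y=u/n$ and $z=\ell/D_0$. By Stirling's formula and \eqref{picrude}, the $(i,u,\ell)$ term is at most
\[
\exp\big(D_0\,[\Gamma(x,y,z)-z\log\beta+o(1)]\big),
\]
uniformly in $(i,u,\ell)$, where
\begin{equation}\label{Gamma}
\Gamma=-z\log z-2(1-z)\log(1-z)+d\big[y-z-\kappa x+2(1-z)\log(1-y)+z\log(x+y)\big].
\end{equation}
Lemma~\ref{lem:Gamma} shows that $\Gamma\le0$. At $z=0$ and $x+y>0$, we have $\Gamma=d[y-\kappa x+2\log(1-y)]<0$. So $\Gamma-z\log\beta$ is negative on the compact set where $x,y\ge0$, $\eta\le x+y\le1$ and $0\le z\le1$. It is upper semicontinuous there, so it is bounded away from zero. There are $e^{o(D)}$ terms, and \eqref{goal} follows.

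\subsection{Case (b): summing over expanders}

We may assume that $D$ is odd, since $\lambda_{D-1}\sim\lambda_D$. Take $D$ \emph{nodes}, each with $d$ ordered \emph{slots}, and give each root three \emph{stubs}. A \emph{configuration} is a perfect matching of the slots and stubs in which no two stubs are paired. A \emph{labelling} gives distinct non-root vertices to the pairs that consist of two slots. A slot paired with a stub receives the corresponding root. Each node $t$ then reads an entry $e_t\in[p]^d$.

For a set of nodes, let $x$ be the number of its slots that are paired with stubs, and let $c$ be the number paired with slots outside the set. A configuration is \emph{good} if every nonempty set of at most $\gamma D$ nodes satisfies
\[
c>x\quad\text{when }d\ge3,\qquad\qquad c\ge\max\{x,1\}\quad\text{when }d=2.
\]
By Lemma~\ref{lem:good}, for a suitable $\gamma=\gamma(d)>0$ the number of good configurations is $\mathcal N\ge M(dD)/2$. Let $F(y)$ be the sum of $\prod_ty_{e_t}$ over all labelled good configurations. The roots have degree three and all other vertices have degree two. So $F(\mathbf U)=c_0\varphi$, where
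\[
c_0=\theta^{D/2}\,\mathcal N\,(k-d)_{n_0/2}\ge\theta^{D/2}M(dD)\,k^{n_0/2}/3,\qquad n_0=dD-3d .
\]

Goodness is invariant under permutations of the nodes. Hence the degree-$\ell$ part of $F(\mathbf U+y)$ is
\[
\binom D\ell\theta^{(D-\ell)/2}\sum_{e_1,\dots,e_\ell}Q(e_1,\dots,e_\ell)\,y_{e_1}\cdots y_{e_\ell}\,.
\]
Here $Q$ is the sum of $\prod_{t>\ell}(\xi^{\otimes d})_{e_t}$ over the labelled good configurations whose first $\ell$ nodes read $e_1,\dots,e_\ell$. Symmetrizing $Q$ can only reduce its Euclidean norm. So the squared $*$-norm of this part is at most $\binom D\ell^2\ell!\,\theta^{D-\ell}\sum Q^2$.

The sequence $(e_1,\dots,e_\ell)$ determines the numbers $x$ and $c$ of the first $\ell$ nodes; $c$ counts the non-root vertices that occur once. It also determines the number $u\le x/3$ of roots that occur three times. We have $Q=0$ unless those $c$ vertices and the other $d-u$ roots lie in $S$. The condition on the roots has probability at most $\rho^{d-u}$. Put $n_1=d\ell-x-c$ and $n_2=d(D-\ell)-(3d-x)-c$. For given $(x,c)$, the number of sequences that can contribute is at most
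\[
D^{C(1+c)}M(d\ell)\,p^{n_1/2}k^c .
\]
To complete a sequence, we place the remaining stubs and the partners of the $c$ open slots, match the other $n_2$ slots, and label those pairs in $S$. Thus
\[
|Q|\le D^{C(1+c)}M\big(d(D-\ell)\big)\,k^{n_2/2}.
\]
Since $n_2-n_0=x-c-d\ell$, the contribution of $(\ell,x,c,u)$ to $\Delta$ is at most
\[
D^{C(1+c)}\rho^{x-u}p^{(x-c)/2}\;\frac{w_\ell\,w_{D-\ell}^2}{w_D^2}\le9D^{1+C(1+c)}\rho^{x-u}p^{(x-c)/2}\beta^{-\ell},
\]
where we used \eqref{wfun}.

Recall that $x\le3d$, and take $\delta$ small. The terms with $\ell>\gamma D$ sum to at most $p^C\beta^{-\gamma D}=o(1)$. For $1\le\ell\le\gamma D$ we use goodness. The terms with $c>x$ sum to at most $D^Cp^{-1/2}$. The only others have $d=2$ and $c=x\ge1$. They have $x-u\ge1$, so they sum to at most $D^C\rho$, and $\alpha<1$ in this case. This proves \eqref{goal} and completes the proof of Theorem~\ref{thm:main}. \qed

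\section{Proofs of Theorems \ref{thm:verysparse} and \ref{thm:local}: a conditional argument}

When $k$ is small, the bound \eqref{cert} is dominated by noise values that are too rare to occur on any subtensor inside $S$. We discard them, in the spirit of the conditional second moment method of \cite{NZ} and of conditional low-degree bounds for detection \cite{BEH}. For estimation we must also bound $\E f(\mathbf Y)^2$ from below, and the next proposition does this.

Let $f$ be a polynomial or a bounded function with $\E f(\mathbf Y)^2=1$. Suppose that its Hermite expansion $f=\sum_K\hat f(K)h_K$ involves only graphs with $v(K)\le m$ and $|K|\le D$, where $D\le\infty$ and $m\rho\to0$. Put $N_j^2=\sum_{v(K)=j}\hat f(K)^2$. Let $\Omega$ and $\Omega'$ be events determined by $\xi$ and $(\mathbf Z_e)_{e\in S^d}$, with $\PP(\Omega)\to1$ and $\PP(\Omega'\mid R\subseteq S)\to1$. Finally, let $\Lambda_n$ and $\Lambda'_j$ be numbers such that, whenever $|T|\le m$ and $q$ has degree at most $D$ with $\E q(\mathbf Z_T)^2=1$,
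\[
\E\big[|q(\mathbf Y_T)|\one_\Omega\mid\xi\big]^2\le\Lambda_{|T|}\ \text{ if }T\subseteq S,\qquad
\E\big[|q(\mathbf Y_T)|\one_{\Omega'}\mid\xi\big]^2\le\Lambda'_{|T|}\ \text{ if }R\subseteq T\subseteq S .
\]

\begin{proposition}\label{prop:cond}
Let $b_n^2=(k^2/p)^n\Lambda_n$ and $r_j^2=\rho^d(k^2/p)^{j-d}\Lambda'_j$. For large $p$, and uniformly in $f$,
\[
\rho^{-d/2}|\E\varphi f(\mathbf Y)|\le\sum_{j=d}^mr_jN_j+o(1),\qquad N_j\le2+2\sum_{n=1}^{m-j}m^{n/2}b_nN_{j+n}\,.
\]
\end{proposition}

\begin{proof}
Given $\xi$, the law of $\mathbf Y$ has a square-integrable density with respect to that of $\mathbf Z$. So we may integrate the Hermite expansion term by term.

By Cauchy--Schwarz, the complement of $\Omega'$ contributes $o(\rho^{d/2})$ to $\E\varphi f$. Fix a $j$-set $T\supseteq R$. If $V^+(K)=T$, then $\E[\varphi\one_{\Omega'}h_K(\mathbf Y)\mid\xi]$ vanishes unless $T\subseteq S$. That event has probability at most $\rho^j$. By duality,
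\[
\sum_{K:\,V^+(K)=T}\big(\E\varphi\one_{\Omega'}h_K(\mathbf Y)\big)^2\le\rho^{2j}\Lambda'_j ,
\]
where, as below, only graphs of size at most $D$ are included. There are at most $p^{j-d}$ such sets $T$. Cauchy--Schwarz now gives the first inequality.

For the second, let $A_G$ be the event $S\cap V^+(G)=\emptyset$, and let $t_G=h_G(\mathbf Z)\one_{A_G\cap\Omega}$. Conditioning on $\xi$ and on the noise in $S^d$ shows that the $t_G$ are orthogonal and have norm at most $1$. So $\sum_G(\E ft_G)^2\le1$. The same conditioning gives
\[
\E ft_G=\PP(A_G\cap\Omega)\,\hat f(G)+\sum_{H}\hat f(G+H)\,\E\big[h_H(\mathbf Y)\one_{A_G\cap\Omega}\big],
\]
where $H$ ranges over the nonempty graphs that are vertex-disjoint from $V^+(G)$. The first coefficient is at least $1/2$. As above, the squares of the coefficients with $|V(H)|=n$ sum to at most $b_n^2$. A graph with at most $m$ vertices can be written as $G+H$ with $|V(H)|=n$ in at most $m^n$ ways. We solve for $\hat f(G)$, apply Cauchy--Schwarz to each value of $n$, and take the Euclidean norm over the graphs with $v(G)=j$.
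\end{proof}

For a set of entries $E\subseteq S^d$, let $\zeta(E)=|E|^{-1/2}\sum_{e\in E}(\xi^{\otimes d})_e\mathbf Z_e$. Fix a small $\eta>0$, put $z_n=\sqrt{2(\alpha+\eta)n\log p}$, and take
\[
\Omega=\big\{\zeta(T^d)\le z_{|T|}\text{ for all nonempty }T\subseteq S\big\}.
\]
A union bound gives $\PP(\Omega\mid\xi)\to1$, uniformly in $\xi$. We apply Lemma~\ref{lem:tilt} with $w$ of length $t$ in the direction of the signal. It shows that for any $t\ge0$ we may take
\begin{equation}\label{Lambda}
\Lambda_n=e^{2tz_n+t^2}\,\cE_D\big((\sqrt{\theta n^d}-t)^2\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:verysparse}]
The case $\beta<1$ was proved in Section~\ref{sec:nothing}. For large $\beta$, we repeat Section~\ref{sec:allsparse} with $\kappa=\min\{\alpha/2,e^{1-d}/d\}$, which satisfies \eqref{kappa}. By Lemma~\ref{lem:Gamma}, the argument works once $\log\beta>C_\kappa$.

Now suppose that $\alpha<1/(2+2de^{d-1})$. For small $\eta$ we can choose $\nu<e^{(1-d)/2}$ with $\nu^2>2d(\alpha+\eta)/(1-2\alpha)$. Put $y=an/(dD)$. Since $a\sim(1-2\alpha)\log p$, we have $z_n\le\nu\sqrt{Dy}$. Taking $t=\tau\sqrt D$ in \eqref{Lambda} gives
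\[
\frac{\log\Lambda_n}{an}\le\frac{2\tau\nu\sqrt y+\tau^2+\log\cE_1\big((\sqrt{\beta e^{d-1}y^d}-\tau)^2\big)}{dy}\,.
\]
At $\tau=0$ the right side is $\beta^{1/d}g(\beta^{1/d}y)$. At $(\beta,y,\tau)=(1,1,0)$ it equals $1$, and its derivative in $\tau$ is $2(\nu-e^{(1-d)/2})/d<0$. We use a small fixed $\tau>0$ for $y$ near $1$, and $\tau=0$ elsewhere. By the properties of $g$, there are $\beta>1$ and $\epsilon>0$ such that $\log\Lambda_n\le(1-\epsilon)an$ for all $n$. Thus $b_n\le p^{-\epsilon'n}$ for some $\epsilon'>0$.

Apply Proposition~\ref{prop:cond} with $\Omega'=\Omega$, $\Lambda'_j=\Lambda_j$ and $m=dD+d=p^{o(1)}$. Since $\sum_nm^{n/2}b_n\to0$, we get $\max_jN_j\le3$. Since $r_j=k^{-d/2}b_j$, we conclude that $\Corr\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Write $\theta=2s\log p$.

\smallskip\noindent\emph{Nothing for $s<s_m$.} We take $D=\infty$. Below, $\epsilon$ denotes a quantity that can be made arbitrarily small by taking $\eta$ small and $p$ large. Put $\mu=\sqrt{\theta n^d}$ and $t=(\mu-z_n)_+/2$ in \eqref{Lambda}. This gives $\log\Lambda_n=\mu^2-(\mu-z_n)_+^2/2$, and so
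\[
b_n^2\le p^{\psi(n,sn^d)+\epsilon}.
\]
Let $\Omega'$ be the event that $R\subseteq S$, that $\zeta(R^d)\le\sqrt{2\eta\log p}$, and that $\zeta(T^d\setminus R^d)\le z_{|T|-d}$ whenever $R\subsetneq T\subseteq S$. A union bound gives $\PP(\Omega'\mid R\subseteq S)\to1$. In Lemma~\ref{lem:tilt}, we make the same choice of $w$ separately on the blocks $R^d$ and $T^d\setminus R^d$. The first block contributes $p^{sd^d+\epsilon}$, and we obtain $r_j^2\le p^{\Xi_j(s)+\epsilon}$.

By Lemma~\ref{lem:psi}, $\Xi_j+\psi(n,sn^d)\le\Xi_{j+n}$, and $\Xi_*:=\max_{d\le j\le m}\Xi_j(s)$ is negative. By Proposition~\ref{prop:cond}, the numbers $u_j=p^{\Xi_j/2}N_j$ therefore satisfy
\[
u_j\le2p^{\Xi_*/2}+Cp^{\epsilon}\sum_{i>j}u_i .
\]
Downward induction gives $u_j\le Cp^{\Xi_*/2+m\epsilon}$. Hence $\sum_jr_jN_j\to0$ if $\eta$ is small, and $\Corr\to0$.

\smallskip\noindent\emph{All for $s>s_m$.} The estimator thresholds the tensor and counts centered cliques. Let $j\le m$ be the least index with $\Xi_j(s)>0$. Put $n=j-d$ and $E=j^d-d^d$. Choose $t_0$ slightly below $\sqrt s$. If $n\ge1$, choose $z$ slightly below $\min\{\sqrt s,\sqrt{\alpha n/E}\}$; otherwise let $z=0$. Put $t=\sqrt s+z$.

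Give an entry $e$ the level $\tau_e=t_0\sqrt{2\log p}$ if $e\in R^d$, and $\tau_e=t\sqrt{2\log p}$ otherwise. Let $Z\sim\mathcal N(0,1)$. For $e\ne(1,\dots,d)$, let $\chi_e(y)$ be a multiple of $\one\{|y|\ge\tau_e\}-\PP(|Z|\ge\tau_e)$. For $e=(1,\dots,d)$, let it be a multiple of $\operatorname{sign}(y)\one\{|y|\ge\tau_e\}$. We normalize so that $\E\chi_e(\sqrt\theta+Z)=1$, and set
\[
f=\binom{k-d}n^{-1}\sum_{T\supseteq R,\ |T|=j}\ \prod_{e\in T^d}\chi_e(\mathbf Y_e).
\]
Computing this for all entries takes $O(p^m)$ operations. Each $\chi_e$ has mean zero on pure noise, so $\E[f\mid\xi]=\varphi$. It suffices to show that $\E f^2\le(1+o(1))\rho^d$. Gaussian tail estimates give the following values of $\E[\chi_e(\mathbf Y_e)^2\mid\xi]$:
\[
\begin{array}{c|cc}
&e\in S^d&e\notin S^d\\\hline
e\in R^d&1+o(1)&p^{-t_0^2+o(1)}\\
e\notin R^d&p^{z^2+o(1)}&p^{2z^2-t^2+o(1)}
\end{array}
\]

Expand $\rho^{-d}\E f^2$ over pairs $(T,T')$, and consider first the case $T\cup T'\subseteq S$. The pairs with $T\cap T'=R$ contribute at most $1+o(1)$. Those that share $i\ge1$ further vertices contribute at most $k^{-i}p^{z^2((i+d)^d-d^d)+o(1)}$. This is $o(1)$, since $(i+d)^d-d^d\le iE/n$ and $z^2E<\alpha n$.

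If $T\ne T'$ and some $w\in T$ lies outside $S$, the contribution is zero. Indeed, for $v\in T\setminus T'$, the entry $(v,w,\dots,w)$ is pure noise and appears in only one of the two products. The same holds with $T$ and $T'$ exchanged.

It remains to consider $T=T'\not\subseteq S$. Suppose that $i$ non-roots and $r$ roots of $T$ lie in $S$, so that $(i,r)\ne(n,d)$. The contribution is at most $p^{\Phi(i,r)+o(1)}$, where
\begin{align*}
\Phi(i,r)&=\Phi(0,0)+(t^2-z^2)\big((i+r)^d-r^d\big)+t_0^2r^d-(1-\alpha)(i+r),\\
\Phi(0,0)&=(1-\alpha)d+(1-2\alpha)n+E(2z^2-t^2)-d^dt_0^2 .
\end{align*}
As $t_0$ and $z$ approach their upper limits, $\Phi(0,0)\to-\Xi_j(s)$. So we may assume that $\Phi(0,0)<0$. The function $\Phi$ is convex in each variable separately. If $n=0$, then $\Phi(0,d)=0$, so $\Phi(0,r)<0$ for all $r<d$.

If $n\ge1$, it suffices to check the other three corners of $[0,n]\times[0,d]$. We have $\Phi(n,d)=Ez^2-\alpha n<0$. By the minimality of $j$, $\Phi(0,d)\le\Phi(0,0)+\Xi_d(s)<0$. Finally, the function $w\mapsto\Phi(\min\{w,n\},(w-n)_+)$ is an affine function plus
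\[
(t^2-z^2)\big(w^d-(w-n)_+^d\big)+t_0^2(w-n)_+^d .
\]
It is therefore convex on $[0,j]$, and $\Phi(n,0)\le\max\{\Phi(0,0),\Phi(n,d)\}<0$.
\end{proof}

\section{Conclusion}

The all-or-nothing phenomenon in sparse tensor PCA survives computational restrictions. In the regimes considered here, a larger budget moves the jump to a lower SNR, and it never produces an interval of partial recovery.

Some cases remain open. For $\alpha\le1/(2+de^{d-1})$ we locate the degree-$D$ transition only up to a constant factor. We expect it to be sharp there too, but by Theorem~\ref{thm:verysparse} its location cannot always be \eqref{lamsparse}. We have not treated the crossover $\alpha=1/2$, nor the Bernoulli prior with $\alpha>1/2$, for which see \cite{SoW,FS}. It would also be interesting to follow the threshold to degrees of order $k\log(p/k)$, where it should approach the information-theoretic value found in \cite{NZ}.

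\appendix
\section{Additional lemmas}

\begin{lemma}\label{lem:falling}
For large $k$, there is a symmetric real function $\omega$ of positive integers $v_0,\dots,v_c$ with sum $v\le k^{1/8}$ such that
\[
\sum_{B\subseteq[c]}\omega\big(v_0,(v_i)_{i\in B}\big)\,(k)_{\sum_{i\in[c]\setminus B}v_i}=(k)_v\,,\qquad|\omega(v_0,\dots,v_c)|\le k^v .
\]
\end{lemma}

\begin{proof}
Let $\omega$ be the joint cumulant of $X^{v_0},\dots,X^{v_c}$ under the linear functional $X^v\mapsto(k)_v$. The identity is the usual recursion between moments and cumulants. The bound is clear for $c=0$.

Expanding the exponential shows that the functional is integration of $X=ke^{it}$ against the complex measure
\[
\sigma(dt)=\frac{k!}{2\pi k^k}\exp(ke^{it}-ikt)\,dt\qquad\text{on }[-\pi,\pi].
\]
Its density has modulus at most $C\sqrt k\,e^{-2kt^2/\pi^2}$. Hence $\int|t|^q\,d|\sigma|\le(Cq/k)^{q/2}$ for $q\ge1$. Let $n=c+1\ge2$. A cumulant of order $n$ is unchanged when constants are subtracted from its arguments. So we may replace $X^{v_i}$ by $X^{v_i}-k^{v_i}$, which has modulus at most $k^{v_i}v|t|$. In the expansion of the cumulant into products of moments, the absolute values of the coefficients sum to at most $n^n$. Since $n\le v\le k^{1/8}$, we get $|\omega|\le k^v\big(nv\sqrt{Cn/k}\big)^n\le k^v$.
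\end{proof}

\begin{lemma}\label{lem:Gamma}
Let $0<\kappa\le e^{1-d}/d$. For $x,y\ge0$ with $0<x+y\le1$, and for $0\le z\le1$, the function \eqref{Gamma} satisfies $\Gamma\le C_\kappa z$ for a constant $C_\kappa\ge0$. If $\kappa=e^{1-d}/d$, one can take $C_\kappa=0$.
\end{lemma}

\begin{proof}
Put $w=x+y$ and $A(z)=-z\log z-2(1-z)\log(1-z)$, so that $A(z)\le-z\log z+2z$. Then
\[
\Gamma=A(z)-dz+d\big[(1+\kappa)y+2(1-z)\log(1-y)\big]+d\big[z\log w-\kappa w\big].
\]
We maximize the two brackets separately over $y,w\in[0,1]$. Let $z_0=(1-\kappa)/2$, which exceeds $\kappa$. For $z\le z_0$ the first bracket is at most $0$. The second is at most $z\log(z/\kappa)-z$ for $z\le\kappa$, and at most $-\kappa$ for $z\ge\kappa$. So for $z\le\kappa$,
\[
\Gamma\le z\big[(d-1)\log(z/\kappa)-\log\kappa-2(d-1)\big]\le z\big[-\log\kappa-2(d-1)\big].
\]
Since $\Gamma\le2+d$ everywhere, the first claim follows.

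Now let $\kappa=e^{1-d}/d$. The last display equals $z(\log d-d+1)\le0$. For $\kappa\le z\le z_0$,
\[
\Gamma\le A(z)-dz-d\kappa\le-z\log z+(2-d)z-d\kappa\le e^{1-d}-d\kappa=0 .
\]
For $z\ge z_0$, put $v=1-z\le2/3$. The first bracket is largest at $1-y=2v/(1+\kappa)$, and this gives
\[
\Gamma\le v\Big[-\frac{(1-v)\log(1-v)}v+2(d-1)\log v-d+2d\log\frac2{1+\kappa}\Big].
\]
The first term in the bracket has derivative $-\sum_{n\ge1}v^{n-1}/(n+1)\ge-3/2$, and the second has derivative at least $3$. So the bracket increases with $v$. At $v=1-z_0$ the right side equals $A(z_0)-dz_0-d\kappa\le0$. Hence $\Gamma\le0$ for all $z\ge z_0$.
\end{proof}

\begin{lemma}\label{lem:good}
There is $\gamma=\gamma(d)>0$ such that, for large odd $D$, at least $M(dD)/2$ configurations are good.
\end{lemma}

\begin{proof}
For $d=2$, join the two roots by three paths of prescribed, nearly equal lengths that together use all the nodes. Ordering and orienting the nodes gives $D!\,2^D\ge M(2D)$ configurations. A set of at most $D/4$ nodes is a union of segments, and each segment has at most one end at a stub. So these configurations are good.

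For $d\ge3$, consider a uniform perfect matching of the $dD+3d$ slots and stubs. There are at least $M(dD)$ such matchings, and two stubs are paired with probability $O(1/D)$. Suppose that a set of $\ell\le D/8$ nodes has $c\le x$. Its slots and the stubs form a set of $q\le4d\ell$ points, which contains at least $(d\ell+x-c)/2$ pairs. This is at least $b=\lceil d\ell/2\rceil$. For a given set of nodes, this has probability at most
\[
\binom qb\Big(\frac{2q}{dD}\Big)^b\le2^{4d\ell}\Big(\frac{8\ell}D\Big)^{d\ell/2}.
\]
There are at most $(eD/\ell)^\ell$ such sets. The total probability is at most $\sum_{1\le\ell\le\gamma D}(C\sqrt{\ell/D})^\ell$, which is below $1/4$ for small $\gamma$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $Z$ be a standard Gaussian vector, and let $q$ have degree at most $D\le\infty$, with $\E q(Z)^2=1$. For all vectors $u,w$ and all real $b$,
\[
\E\big[|q(u+Z)|\,\one\{\langle w,Z\rangle\le b\}\big]^2\le e^{2b+\|w\|^2}\,\cE_D(\|u-w\|^2).
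\]
\end{lemma}

\begin{proof}
Bound the indicator by $e^{b-\langle w,Z\rangle}$ and shift the Gaussian. The expectation is then at most $e^{b+\|w\|^2/2}\,\E|q(u-w+Z)|$. Fix $0<\tau\le1$, with $\tau=1$ if $D=\infty$. Let $\bar q$ be obtained by multiplying the degree-$\ell$ Hermite component of $q$ by $\tau^{-\ell/2}$. Then $\E\bar q(Z)^2\le\tau^{-D}$ and $q(y)=\E\bar q(\sqrt\tau y+\sqrt{1-\tau}Z)$. By the triangle inequality and Cauchy--Schwarz,
\[
\E|q(u-w+Z)|\le\E|\bar q(\sqrt\tau(u-w)+Z)|\le\tau^{-D/2}e^{\tau\|u-w\|^2/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:psi}
Let $s>0$, $j\ge d$ and $n\ge1$. Then $\Xi_j(s)+\psi(n,sn^d)\le\Xi_{j+n}(s)$. If $\Xi_j(s)\ge0$, then $\Xi_{j+1}(s)>0$.
\end{lemma}

\begin{proof}
We have $\psi(n,y)=\max_{0\le w\le\alpha n}(y+2\sqrt{yw}-w)-(1-2\alpha)n$. So $\psi$ is concave and homogeneous of degree one, and hence superadditive. It is also increasing in $y$. Therefore
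\[
\Xi_{j+n}\ge\Xi_j+\psi\big(n,s((j+n)^d-j^d)\big)\ge\Xi_j+\psi(n,sn^d).
\]
For the second claim, put $y=s((j+1)^d-j^d)$. It suffices to show that $\psi(1,y)>0$. Suppose not. Then $\psi(j-d,s(j^d-d^d))\le(j-d)\psi(1,y)\le0$. Taking $w=0$ also gives $sd^{d-1}\le y\le1-2\alpha<1-\alpha$. Together these give $\Xi_j(s)<0$, a contradiction.
\end{proof}

\end{document}
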